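\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{float,algorithm}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\brox}{brox}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\Nb}{N_{\rm brox}}
\newcommand{\Nl}{N_{\rm loc}}
\newcommand{\lb}{\ell_{\rm brox}}
\newcommand{\lo}{\ell_{\rm loc}}

\begin{document}

\title{Optimal acceleration of ball-proximal methods\\ on Hadamard manifolds at fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
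We study the minimization of a real-valued geodesically convex function on a Hadamard manifold with sectional curvature in $[-\kappa^2,0]$, by means of exact minimizations over metric balls of radius $t$. Given a bound $R\ge t$ on the distance to a minimizer and a bound on the initial objective gap, the Riemannian ball-proximal point method halves the latter bound in $O(R/t)$ steps. We introduce an accelerated method that does so with
\[
O\Big((R/t)^{2/3}+(R/t)\min\{1,\sqrt{\kappa t}\}\Big)
\]
ball minimizations, with no smoothness or Lipschitz assumption. For each fixed relative accuracy $\varepsilon\le1/4$, we prove that this order is optimal among deterministic methods on the hyperbolic space of curvature $-\kappa^2$ and dimension at least $5R/t$. Thus curvature adds a term to the Euclidean complexity, whereas for Lipschitz problems with a subgradient oracle it is known to multiply it. In the same sense we determine the complexity of the oracle that reveals the whole function on the ball. The two oracles have the same complexity in Euclidean space, but we show that they are polynomially separated in hyperbolic space.
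\end{abstract}

\noindent{\bf Keywords:} ball-proximal point method, acceleration, oracle complexity, lower bounds, Hadamard manifolds.

\medskip
\noindent{\bf AMS subject classification:} 90C25, 90C60, 65K05, 53C20.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p),
\end{equation}
where $\M$ is a Hadamard manifold with sectional curvature in $[-\kappa^2,0]$ and $f\colon\M\to\R$ is geodesically convex. A minimizer is known to lie within distance $R$ of a given point $p_0$. We ask how many minimizations of $f$ over balls of radius $t\le R$ are needed to reduce the objective gap by a factor $\varepsilon$.

The simplest strategy is to centre each ball at the minimizer of the previous one. In Euclidean space this iteration appears in \cite{Carmon2020}, and it was developed under the name \emph{ball-proximal}, or \emph{broximal}, point method in \cite{Gruntkowska2025,RichtarikLi2026}. Babu, Ferreira, Prudente, Yao and Zhao \cite{Babu2026} introduced its Riemannian version (RB--PPM) as a counterpart of the proximal point method of \cite{FerreiraOliveira2002}. They proved termination after $\lceil R^2/t^2\rceil$ steps and a linear rate that gives the complexity $O((R/t)\log(1/\varepsilon))$, and they proposed the method as a benchmark for algorithms built on ball subproblems. In Euclidean space, however, the right benchmark is smaller. Using the scheme of Monteiro and Svaiter \cite{MonteiroSvaiter2013}, Carmon et al.\ \cite{Carmon2020} showed that $(R/t)^{2/3}$ calls suffice, up to logarithmic factors; see also \cite{Carmon2021,Carmon2022}. They proved a matching lower bound, which holds even for the \emph{local oracle} that reveals all values of $f$ on the ball.

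It is not evident how much of this acceleration survives on a manifold. Negative curvature obstructs the acceleration of gradient methods \cite{HamiltonMoitra2021,CB2022,CB2023}. The accelerated Riemannian schemes of \cite{KimYang2022,MRP2023} lose a power of $1+\kappa R$, and in \cite{MRP2023} ball minimizations are used only as an unaccelerated outer loop. For Lipschitz problems with a subgradient oracle, the multiplicative loss in \cite{ZhangSra2016} was recently proved to be necessary \cite{Wu2026,Criscitiello2026}. For higher-order oracles, Han \cite{Han2026} obtained the Euclidean exponents for bounded $\kappa R$ and a lower bound of order $\kappa R/\log(2+\kappa R)$ for large $\kappa R$. These lower bounds concern pointwise oracles and do not apply to oracles that inspect a ball of fixed radius. To our knowledge, neither an accelerated method nor a lower bound was available for the Riemannian ball-proximal oracle.

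Our purpose is to determine the dependence of the complexity on $R$, $t$ and $\kappa$. The answer is expressed by two lengths,
\begin{equation}\label{eq:lengths}
\lb:=t+\min\Big\{(Rt^2)^{1/3},\sqrt{t/\kappa}\Big\},\qquad
\lo:=t+\frac1\kappa\log\big(1+\kappa(Rt^2)^{1/3}\big),
\end{equation}
both equal to $t+(Rt^2)^{1/3}$ when $\kappa=0$. They measure the progress per call of an optimal method. All our results concern exact oracles and deterministic methods that know $R$, $\kappa$ and a bound on the initial gap. The contributions are the following.

\begin{itemize}
\item We introduce an accelerated Riemannian ball-proximal point method (ARB--PPM). Together with RB--PPM for large $\kappa t$, it gives the complexity $O((R/\lb)\log(1/\varepsilon))$, where
\begin{equation}\label{eq:rate}
\frac R{\lb}\asymp\Big(\frac Rt\Big)^{2/3}+\frac Rt\min\{1,\sqrt{\kappa t}\}.
\end{equation}
It uses no subgradients, multipliers or line searches. The first term in \eqref{eq:rate} carries no curvature factor, however large $\kappa R$ is.

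\item For the local oracle we give a method with complexity $O((R/\lo)\log(1/\varepsilon))$.

\item We prove the lower bounds $\Omega(R/\lb)$ and $\Omega(R/\lo)$ for $\varepsilon\le1/4$, on the space of constant curvature $-\kappa^2$ and dimension at least $5R/t$. Hence, for fixed $\varepsilon$, both upper bounds are optimal up to constant factors for all $0<t\le R$ and $\kappa\ge0$.

\item As a consequence, negative curvature separates the two oracles. For $\kappa=1$, $R\ge1$, $t=R^{-1/2}$ and fixed $\varepsilon$, their complexities in high-dimensional hyperbolic space are $\Theta(R^{5/4})$ and $\Theta(R)$.
\end{itemize}

ARB--PPM descends through equally spaced sublevel sets and keeps a velocity that predicts where the next one lies. Its serious and null steps are in the tradition of bundle and level methods \cite{LNN1995}, and null steps are counted as in the perceptron argument \cite{Novikoff1962}. The new ingredient is an invariant that looks only a limited number of levels ahead and is preserved \emph{without loss} by geodesic motion (Lemma~\ref{le:transport}). For the lower bounds we use the resisting rotations of Nemirovski and Yudin \cite{NY1983}, as was done in hyperbolic space in \cite{Criscitiello2026}, with a new family of convex functions.

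Section~\ref{sec:notation} fixes the notation and the oracle model. Section~\ref{sec:map} turns the ball-proximal map into a separation procedure. Section~\ref{sec:method} presents and analyses the two accelerated methods. Section~\ref{sec:lower} proves the lower bounds and concludes with the main result, Theorem~\ref{th:main}. Section~\ref{sec:final} discusses what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and terminology}\label{sec:notation}

Here we collect the geometric facts used later; see \cite{Sakai1996}. Let $\M$ be a finite-dimensional Hadamard manifold with sectional curvature in $[-\kappa^2,0]$, where $\kappa\ge0$. Expressions with $\kappa=0$ are understood as limits. We write $d$ for the distance, $\log_x$ for the inverse of $\exp_x$, $P_{xy}$ for parallel transport along the segment from $x$ to $y$, and $\B(x,r)$ for the closed ball. Convex always means geodesically convex, and $\alpha_+:=\max\{\alpha,0\}$. The metric projection $\mathcal P_C$ onto a nonempty closed convex set $C$ satisfies
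\begin{equation}\label{eq:proj}
d^2(p,\mathcal P_C(y))\le d^2(p,y)-d^2(y,\mathcal P_C(y)),\qquad\forall p\in C.
\end{equation}
The following statements are the Rauch and Hessian comparison theorems, combined in (ii) with the inequality $r\coth r\le1+r^2/3$.

\begin{lemma}\label{le:comparison}
Let $x,p,z\in\M$ and $v,v'\in T_x\M$.
\begin{enumerate}
\item $\|\log_xp-\log_xz\|\le d(p,z)$.
\item The covariant derivative of $x\mapsto\log_xp$ is $-\mathcal H$, where $\mathcal H$ is the Hessian of $\frac12d^2(\cdot,p)$. With $a:=\log_xp$, we have $\mathcal Ha=a$ and
\[
\|v\|^2\le\langle\mathcal Hv,v\rangle\le\|v\|^2+\frac{\kappa^2}3\big(\|a\|^2\|v\|^2-\langle a,v\rangle^2\big).
\]
\item If $\|v\|,\|v'\|\le H$, then $d(\exp_xv,\exp_xv')\le\frac{\sinh\kappa H}{\kappa H}\|v-v'\|$.
\end{enumerate}
\end{lemma}

\subsection{The oracle model}

Fix $p_0\in\M$, $0<t\le R$ and $\Delta>0$. Let $\mathcal F$ be the class of convex functions $f\colon\M\to\R$ that have a minimizer $p_*\in\B(p_0,R)$ and satisfy $f(p_0)-f^*\le\Delta$, where $f^*:=f(p_*)$. The ball-proximal map is
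\[
\brox^t_f(y):=\arg\min\{f(p):p\in\B(y,t)\}.
\]

\begin{definition}\label{def:oracle}
At a query point $y\in\M$, the \emph{broximal oracle} returns some $z\in\brox^t_f(y)$ and the value $f(z)$. The \emph{local oracle} returns the restriction of $f$ to $\B(y,t)$. A \emph{method} knows $\M$, $\kappa$, $p_0$, $f(p_0)$, $R$, $t$, $\Delta$ and $\varepsilon$, and chooses its queries and its output anywhere in $\M$ as deterministic functions of the previous answers. We denote by $\Nb(\varepsilon)$ and $\Nl(\varepsilon)$ the least number of calls to the respective oracle with which some method outputs a point $p$ satisfying $f(p)-f^*\le\varepsilon\Delta$, for all $f\in\mathcal F$ and all admissible answers.
\end{definition}

A local call can simulate a broximal call. Moreover, the functions $(\Delta/R)\,d(\cdot,\exp_{p_0}(\pm Rv))$, with $\|v\|=1$, have no common solution of accuracy $1/4$. Hence
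\begin{equation}\label{eq:trivial}
\Nb(\varepsilon)\ge\Nl(\varepsilon)\ge1,\qquad 0<\varepsilon\le1/4.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Separation by the ball-proximal map}\label{sec:map}

In this section we show that one broximal call either finds a nearby point of a prescribed sublevel set or moves closer to all of its points.

\subsection{Properties of the ball-proximal map}

The first lemma is the distance decrease of \cite{Babu2026}, stated for a whole sublevel set as in the Euclidean result \cite[Theorem~2.3]{RichtarikLi2026}.

\begin{lemma}\label{le:cut}
Let $F\colon\M\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and finite at some point of $\B(y,t)$. If $z\in\brox^t_F(y)$ is not a global minimizer of $F$, then $\brox^t_F(y)=\{z\}$, $d(y,z)=t$, and
\[
d^2(p,z)\le d^2(p,y)-t^2\qquad\text{whenever }F(p)\le F(z).
\]
\end{lemma}

\begin{proof}
Let $C:=\{p:F(p)\le F(z)\}$. A point of $C$ in the interior of $\B(y,t)$ would be a local, hence global, minimizer with value $F(z)$. Thus no such point exists. It follows that $z=\mathcal P_C(y)$ and $d(y,z)=t$, and \eqref{eq:proj} applies.
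\end{proof}

We also use two results from \cite[Theorems~11 and~20]{Babu2026}.

\begin{proposition}\label{pr:known}
Let $f\in\mathcal F$.
\begin{enumerate}
\item If $r>0$ and $z\in\brox^r_f(y)$ is not a minimizer of $f$, then $\theta\log_zy\in\partial f(z)$ for some $\theta>0$.
\item The RB--PPM sequence $p_{k+1}\in\brox^t_f(p_k)$ satisfies $f(p_k)-f^*\le(1+t/R)^{-k}\Delta$. In particular, $\Nb(\varepsilon)\le\lceil R/t\rceil\lceil\log_2(1/\varepsilon)\rceil$.
\end{enumerate}
\end{proposition}

\subsection{The separation step}

Accelerated iterates need not be Fej\'er monotone, and the oracle accepts no additional constraints. The next construction nevertheless keeps the accepted points in the ball
\[
X:=\B(p_0,3R+t).
\]

\begin{definition}\label{def:sep}
Given $w\in\M$ and a level $L\in\R$, let $y$ be the projection of $w$ onto $\B(p_0,3R)$. The \emph{separation step} at $(w,L)$ returns a point $w^+$ as follows. If $d(w,y)\ge3t$, the step is \emph{null} and $w^+:=y$. Otherwise, compute $z\in\brox^t_f(y)$. If $f(z)\le L$, the step is \emph{serious} and $w^+:=z$. If $f(z)>L$, the step is \emph{null} and $w^+$ is the midpoint of the segment from $w$ to $z$.
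\end{definition}

\begin{lemma}\label{le:sep}
Let $f\in\mathcal F$ and $S:=\{p\in X:f(p)\le L\}$. After a serious step, $w^+\in S$ and $d(w,w^+)\le4t$. After a null step,
\begin{equation}\label{eq:null}
d^2(p,w^+)\le d^2(p,w)-t^2/36,\qquad\forall p\in S.
\end{equation}
\end{lemma}

\begin{proof}
The first statement is immediate. For the second, assume $S\ne\varnothing$ and put $\rho:=d(w,y)$. If $\rho>0$, then $d(y,p_0)=3R$ and $\log_yw=\rho\grad d(\cdot,p_0)(y)$. Hence convexity of $d(\cdot,p_0)$ gives, trivially also for $\rho=0$,
\begin{equation}\label{eq:normal}
\langle\log_yw,\log_yp\rangle\le\rho\,\big(d(p,p_0)-3R\big),\qquad\forall p\in\M.
\end{equation}
By Lemma~\ref{le:comparison}(i), every $p\in X$ therefore satisfies $d^2(p,y)\le d^2(p,w)-\rho^2+2\rho t$. This proves \eqref{eq:null} if $\rho\ge3t$.

Now let $\rho<3t$ and $f(z)>L$. Then $z$ is not a minimizer, and Lemma~\ref{le:cut} yields $d^2(p,z)\le d^2(p,w)-(\rho-t)^2\le d^2(p,w)$ for $p\in S$. By the lower bound in Lemma~\ref{le:comparison}(ii), the midpoint satisfies
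\[
d^2(p,w^+)\le d^2(p,w)-\tfrac14d^2(w,z).
\]
It remains to prove that $d(w,z)\ge t/3$. Clearly $d(w,z)\ge t-\rho$. If $\rho>0$, then $0<d(y,p_*)\le4R$. In this case convexity of $d(\cdot,p_*)$, inequality \eqref{eq:normal} and Lemma~\ref{le:cut} give
\[
d(w,p_*)\ge d(y,p_*)-\frac{\langle\log_yw,\log_yp_*\rangle}{d(y,p_*)}\ge d(y,p_*)+\frac\rho2\ge d(z,p_*)+\frac\rho2 .
\]
Thus $d(w,z)\ge\max\{t-\rho,\rho/2\}\ge t/3$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Accelerated Riemannian ball-proximal point method}\label{sec:method}

We now state the method and prove the invariant on which its analysis rests. The method runs in phases, each of which halves a bound $E$ on the objective gap. For the statement of Algorithm~\ref{alg:arb} and its analysis, assume $\kappa t\le1/20$ and set
\begin{equation}\label{eq:m}
m:=\Big\lfloor\min\big\{(R/t)^{1/3},(20\kappa t)^{-1/2}\big\}\Big\rfloor,\qquad H:=mt.
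\end{equation}
Then
\begin{equation}\label{eq:mprop}
m\ge1,\qquad m^2\le R/H,\qquad\kappa mH\le1/20,\qquad\kappa H^2\le t/20.
\end{equation}
For a tangent vector $v$ and $h\ge0$, let $[v]_h$ be its projection onto the ball of radius $h$ centred at the origin of the tangent space.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Take $x\in X$ and $E>0$ with $f(x)-f^*\le E$. Set $\delta:=EH/(10R)$, $v:=0\in T_x\M$ and $h:=0$.
\item[Step 1.] Set $w:=\exp_xv$ and compute $w^+$ by the separation step at $(w,f(x)-\delta)$.
\item[Step 2.] If the step is null, set
\[
x^+:=x,\qquad\tilde v:=\log_xw^+,\qquad h^+:=\sqrt{h^2+t^2/144}.
\]
If it is serious, set
\[
x^+:=w^+,\qquad\tilde v:=P_{ww^+}P_{xw}v,\qquad h^+:=\sqrt{(h^2-10t^2)_+}.
\]
\item[Step 3.] Set $(x,v,h)\gets(x^+,[\tilde v]_{h^+},h^+)$. If $h=H$, \textbf{stop} and return $x$; otherwise go to \textbf{Step 1}.
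\end{description}
\end{footnotesize}
\caption{One phase of the accelerated Riemannian ball-proximal point method (ARB--PPM)}
\label{alg:arb}
\end{algorithm}

Each iteration makes at most one broximal call. Both $h^2$ and $H^2$ are integer multiples of $t^2/144$, so $\|v\|\le h\le H$ throughout. Also $x\in X$, by Lemma~\ref{le:sep}.

To analyse the method, consider the velocities that descend $m$ levels in $m$ steps,
\[
Q(x):=\Big\{\frac1m\log_xp:\ p\in X,\ f(p)\le f(x)-m\delta\Big\}.
\]
By convexity of $f$ and $X$, for $x\in X$ we have
\begin{equation}\label{eq:Q}
\mu\ge m,\quad p\in X,\quad f(p)\le f(x)-\mu\delta\qquad\Longrightarrow\qquad\frac1\mu\log_xp\in Q(x).
\end{equation}
For two vectors in the same tangent space, define
\[
\Phi(q,v):=2\|q\|^2-\|q-v\|^2=\|q+v\|^2-2\|v\|^2.
\]
We will show that $\Phi(q,v)\ge2h^2$ on $Q(x)$. In words, every such velocity has length at least $h$, and those of length close to $h$ are close to $v$. We first check that the truncation in Step~3 does no harm.

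\begin{lemma}\label{le:clip}
Let $h\ge0$.
\begin{enumerate}
\item If $\Phi(q,v)\ge2h^2$, then $\|q\|\ge h$ and $\Phi(q,[v]_h)\ge2h^2$.
\item If $\|q\|\ge3h$, then $\Phi(q,[v]_h)\ge2h^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $\|q\|\ge h$ follows from $\Phi(q,v)\le2\|q\|^2$. If $\|v\|>h$ and $\alpha:=h/\|v\|$, then
\[
\Phi(q,\alpha v)=\alpha\Phi(q,v)+(1-\alpha)\big(\|q\|^2+h\|v\|\big)\ge2h^2 .
\]
In (ii), the second expression for $\Phi$ gives $\Phi(q,[v]_h)\ge(2h)^2-2h^2$.
\end{proof}

The next lemma is the main geometric estimate. Curvature pushes $q$ away from $v$ during the motion, but by an amount that the growth of $\|q\|$ absorbs.

\begin{lemma}\label{le:transport}
Let $x,p\in\M$, let $v\in T_x\M$ satisfy $\kappa(m+1)\|v\|\le1$, and put $w:=\exp_xv$. If $\Phi\big(\frac1{m+1}\log_xp,v\big)\ge2\|v\|^2$, then
\[
\Phi\Big(\frac1m\log_wp,\,P_{xw}v\Big)\ge\Phi\Big(\frac1{m+1}\log_xp,\,v\Big).
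\]
\end{lemma}

\begin{proof}
For $\sigma\in[0,1]$ let $\gamma(\sigma):=\exp_x(\sigma v)$, and write $v$ also for the parallel field $\gamma'$. Put $\mu(\sigma):=m+1-\sigma$, $q(\sigma):=\mu^{-1}\log_{\gamma(\sigma)}p$ and $\psi(\sigma):=\Phi(q,v)-2\|v\|^2$. By Lemma~\ref{le:comparison}(ii), the covariant derivative of $q$ is $(q-\mathcal Hv)/\mu$. Since $\mathcal H$ is symmetric and $\mathcal Hq=q$,
\[
\mu\psi'=2\langle q+v,q-\mathcal Hv\rangle=2\|q\|^2-2\langle\mathcal Hv,v\rangle .
\]
The expression $\|q\|^2\|v\|^2-\langle q,v\rangle^2$ does not change when $q$ is replaced by $q-v$. Hence
\[
\langle\mathcal Hv,v\rangle\le\|v\|^2+\frac{\kappa^2\mu^2\|v\|^2}3\|q-v\|^2\le\|v\|^2+\frac12\|q-v\|^2 .
\]
It follows that $\mu\psi'\ge\psi$, that is, $(\mu\psi)'\ge0$. Thus $m\psi(1)\ge(m+1)\psi(0)$, and $\psi(0)\ge0$ gives $\psi(1)\ge\psi(0)$.
\end{proof}

\begin{proposition}\label{pr:invariant}
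Initially and after every iteration of Algorithm~\ref{alg:arb},
\begin{equation}\label{eq:invariant}
\Phi(q,v)\ge2h^2,\qquad\forall q\in Q(x).
\end{equation}
\end{proposition}

\begin{proof}
Initially $\Phi(q,0)=\|q\|^2\ge0$. Assume \eqref{eq:invariant} and take $q\in Q(x^+)$. By Lemma~\ref{le:clip}(ii), we may suppose that $h^+>0$ and $\|q\|\le3H$. By Lemma~\ref{le:clip}(i), it suffices to prove $\Phi(q,\tilde v)\ge2(h^+)^2$.

\emph{Null step.} Here $q\in Q(x)$. By convexity, $p:=\exp_xq$ lies in $X$ and $f(p)\le f(x)-\delta$. The segment from $x$ to $w$ stays within distance $4H$ of $p$. Taylor's formula, Lemma~\ref{le:comparison}(ii) and \eqref{eq:mprop} therefore give
\[
d^2(p,w)\le\|q-v\|^2+\tfrac{16}3\kappa^2H^4\le\|q-v\|^2+t^2/75 .
\]
Lemma~\ref{le:comparison}(i) and \eqref{eq:null} now yield
\[
\|q-\tilde v\|^2\le d^2(p,w^+)\le\|q-v\|^2+\frac{t^2}{75}-\frac{t^2}{36}\le\|q-v\|^2-\frac{t^2}{72}.
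\]
Hence $\Phi(q,\tilde v)\ge2h^2+t^2/72=2(h^+)^2$.

\emph{Serious step.} Here $q=\frac1m\log_{w^+}p$, where $p\in X$ and $f(p)\le f(x)-(m+1)\delta$. By \eqref{eq:Q}, $\frac1{m+1}\log_xp\in Q(x)$. Since $\|v\|\le h$ and $\kappa(m+1)H\le1/10$, Lemma~\ref{le:transport} applies. For $q_1:=\frac1m\log_wp$ it gives $\Phi(q_1,P_{xw}v)\ge2h^2$, that is,
\[
\|q_1+P_{xw}v\|\ge r:=\sqrt{2h^2+2\|v\|^2},\qquad\text{where }r\le2H.
\]
The segment from $w$ to $w^+$ has length at most $4t$ and stays within distance $3mH+4t\le7mH$ of $p$. Along it, $\|\mathcal H\|\le1+(7/20)^2/3\le5/4$. Consequently $\|q-P_{ww^+}q_1\|\le5t/m$, and
\[
\|q+\tilde v\|^2\ge(r-5t/m)_+^2\ge r^2-10rt/m\ge r^2-20t^2 .
\]
Since $\|\tilde v\|=\|v\|$, we conclude that $\Phi(q,\tilde v)\ge2h^2-20t^2=2(h^+)^2$.
\end{proof}

\subsection{Iteration complexity analysis}

Serious steps are counted through the decrease of $f$, and null steps through the increase of $h^2$.

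\begin{theorem}\label{th:upperbrox}
Let $f\in\mathcal F$. If $\kappa t\le1/20$, then Algorithm~\ref{alg:arb} stops after at most $15000\,R/H$ iterations and returns $x\in X$ with $f(x)-f^*\le E/2$. Consequently, there is an absolute constant $C$ such that, for all $\kappa\ge0$, $0<t\le R$ and $0<\varepsilon\le1/4$,
\[
\Nb(\varepsilon)\le C\,\frac R{\lb}\log\frac1\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $n_0$ and $n_1$ be the numbers of null and serious steps up to some iteration. A serious step lowers $f$ by at least $\delta$, so $n_1\le E/\delta=10R/H$. By Step~2,
\[
n_0t^2/144-10n_1t^2\le h^2\le m^2t^2 .
\]
Using \eqref{eq:mprop}, we obtain $n_0+n_1\le144m^2+1441n_1\le15000R/H$. Hence the phase stops, with $h=H$.

Suppose that $f(x)-f^*>E/2$ at that moment. Then $\mu:=(f(x)-f^*)/\delta>5R/H\ge m$, and \eqref{eq:Q} shows that $q:=\mu^{-1}\log_xp_*$ belongs to $Q(x)$. Since $d(x,p_*)\le4R+t\le5R$, we have $\|q\|<H$. This contradicts Proposition~\ref{pr:invariant} and Lemma~\ref{le:clip}(i).

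For the last statement, start at $p_0$ and run $\lceil\log_2(1/\varepsilon)\rceil$ phases with $E=\Delta,\Delta/2,\dots$. By \eqref{eq:m}, $\lb\le(1+2\sqrt{20})H\le10H$, which gives the bound. If instead $\kappa t>1/20$, then $\lb\le6t$, and Proposition~\ref{pr:known}(ii) applies.
\end{proof}

\subsection{Acceleration with the local oracle}

With the local oracle, projections onto sublevel sets can be computed exactly, by the finite termination mechanism of \cite[Theorem~18]{Babu2026}. We start each such computation from a geodesic extrapolation of the preceding projections. Set
\[
\Lambda:=\frac1\kappa\log\big(1+\kappa(Rt^2)^{1/3}\big),\qquad K:=\lceil R/\Lambda\rceil .
\]

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Take $x_0\in\M$ and $E>0$ with $d(x_0,p_*)\le R$ and $f(x_0)-f^*\le E$. Set $\delta:=E/(2K)$, $v_0:=0$ and $j:=0$. Write $S_i:=\{p:f(p)\le f(x_0)-i\delta\}$.
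\item[Step 1.] Set $y:=\exp_{x_j}v_j$.
\item[Step 2.] If $\lfloor5R/\Lambda\rfloor$ calls have been made, \textbf{stop} and return $x_j$. Otherwise call the local oracle at $y$. If $\B(y,t)$ meets $S_{j+1}$, let $z$ be the point of $\B(y,t)\cap S_{j+1}$ nearest to $x_j$; if not, take $z\in\brox^t_f(y)$.
\item[Step 3.] If $z=y\in S_{j+1}$, set $x_{j+1}:=z$, $v_{j+1}:=-\log_zx_j$, $j\gets j+1$ and go to \textbf{Step 1}. Otherwise set $y\gets z$ and go to \textbf{Step 2}.
\end{description}
\end{footnotesize}
\caption{One phase of the accelerated method for the local oracle}
\label{alg:loc}
\end{algorithm}

The squared extrapolation errors telescope, by an inequality whose Euclidean analogue is \cite[Proposition~2.6]{RichtarikLi2026}.

\begin{theorem}\label{th:upperloc}
Let $f\in\mathcal F$. Algorithm~\ref{alg:loc} returns a point $x$ with $d(x,p_*)\le R$ and $f(x)-f^*\le E/2$. Consequently,
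\[
\Nl(\varepsilon)\le10\,\frac R{\lo}\,\lceil\log_2(1/\varepsilon)\rceil,\qquad0<\varepsilon\le1/4 .
\]
\end{theorem}

\begin{proof}
Ignore the limit on the number of calls for the moment. Suppose that $S_{j+1}\ne\varnothing$, and let $\pi:=\mathcal P_{S_{j+1}}(x_j)$. If the ball in Step~2 misses $S_{j+1}$, apply Lemma~\ref{le:cut} to $f$. Otherwise apply it to the sum of $d(\cdot,x_j)$ and the indicator function of $S_{j+1}$, whose unique minimizer is $\pi$. In both cases, either $z=\pi$ or $d^2(z,\pi)\le d^2(y,\pi)-t^2$. Therefore $x_{j+1}=\pi$, and it is found after at most
\begin{equation}\label{eq:inner}
2+d^2(\exp_{x_j}v_j,x_{j+1})/t^2
\end{equation}
calls. By continuity $f(x_j)=f(x_0)-j\delta$, and by \eqref{eq:proj} the distances $d(x_j,p_*)$ do not increase.

Let $k\le K$ be the first index with $f(x_k)-f^*\le E/2$. It exists because $p_*\in S_{j+1}$ whenever $f(x_j)-f^*>E/2$. It suffices to show that $x_k$ is found within $5R/\Lambda$ calls. For $j<k$ put $a_j:=\log_{x_j}x_{j+1}$, so that $\|a_j\|=\|v_{j+1}\|$. Convexity along the segment from $x_j$ to $p_*$ gives
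\[
\|a_j\|\le\frac{\delta}{E/2}\,R=\frac RK\le\Lambda .
\]
For $1\le j<k$, the ball $\B(x_{j-1},\|v_j\|)$ meets $S_j$ only at $x_j$, so $x_j$ minimizes $f$ on it. By Proposition~\ref{pr:known}(i), $-\theta v_j\in\partial f(x_j)$ for some $\theta>0$. The subgradient inequalities at $x_{j-1}$ and $x_{j+1}$ read $\theta\|v_j\|^2\le\delta\le\theta\langle v_j,a_j\rangle$. Hence
\[
\|a_j-v_j\|^2\le\|v_{j+1}\|^2-\|v_j\|^2,
\]
which also holds for $j=0$. Thus $\sum_{j<k}\|a_j-v_j\|^2\le\Lambda^2$. By \eqref{eq:inner} and Lemma~\ref{le:comparison}(iii), the number of calls is at most
\[
2K+\frac{\sinh^2(\kappa\Lambda)}{\kappa^2t^2}\le2K+\frac{(Rt^2)^{2/3}}{t^2}=2K+\frac R{(Rt^2)^{1/3}}\le\frac{5R}\Lambda .
\]
Here we used $\sinh r\le e^r-1$ and $\Lambda\le(Rt^2)^{1/3}\le R$. The last statement follows by repeating the phase if $\Lambda\ge t$, and from Proposition~\ref{pr:known}(ii) if $\Lambda<t$.
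\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity bounds}\label{sec:lower}

In this section $\M$ has constant curvature $-\kappa^2$ and dimension $n\ge5R/t$. After rescaling the metric we may assume $\kappa\in\{0,1\}$. We abbreviate $\Nb:=\Nb(1/4)$ and $\Nl:=\Nl(1/4)$, and $c$ denotes a positive absolute constant that may change from line to line. Section~\ref{sec:flat} treats bounded $\kappa R$. Sections~\ref{sec:family} and~\ref{sec:info} treat large $\kappa R$, where the two oracles behave differently.

\subsection{The nearly flat range}\label{sec:flat}

For bounded $\kappa R$ we adapt Nemirovski's function, as in \cite{Carmon2020} and \cite[Theorem~8]{CB2023}.

\begin{proposition}\label{pr:flat}
If $\kappa=0$, or if $\kappa=1$ and $R\le400$, then $\Nl\ge c(R/t)^{2/3}$.
\end{proposition}

\begin{proof}
Let $\kappa=1$. We use the hyperboloid $\{(x_0,\bar x)\in\R\times\R^n:x_0=(1+\|\bar x\|^2)^{1/2}\}$, with $p_0=(1,0)$. Set $M:=\lfloor(\tanh R/(6\sinh t))^{2/3}\rfloor$. By \eqref{eq:trivial}, it suffices to prove $\Nl\ge M$ when $M\ge1$. For orthonormal $\e_1,\dots,\e_M\in\R^n$, let
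\[
f(x):=\max_{1\le j\le M}\big(\xi_jx_0-\langle\bar x,\e_j\rangle\big)_+,\qquad\xi_j:=3(2M-j)\sinh t .
\]
Linear functions satisfy $\varphi''=\varphi$ along unit-speed geodesics, so $f$ is convex. It vanishes where $\bar x/x_0=\sum_j\xi_j\e_j$. This point lies in $\B(p_0,R)$, since $\sum_j\xi_j^2\le\tanh^2R$.

Given a method with $M-1$ calls, regard its output as an $M$-th query. Choose $\e_i$, after the $i$-th query, orthogonal to $\e_1,\dots,\e_{i-1}$ and to the $\bar x$-components of the first $i$ queries. On the $i$-th ball, $|\langle\bar x,\e_j\rangle|\le\sinh t$ for $j\ge i$. Since $x_0\ge1$, the $i$-th term of the maximum dominates all later ones there, and the answer depends only on $\e_1,\dots,\e_i$. At the output, $f\ge\xi_M>\xi_1/2=f(p_0)/2$. So the method fails on $(\Delta/\xi_1)f\in\mathcal F$.

For $\kappa=0$, replace $x_0$, $\sinh t$ and $\tanh R$ by $1$, $t$ and $R$.
\end{proof}

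\subsection{A family of convex functions on hyperbolic space}\label{sec:family}

From now on, until Section~\ref{sec:optimal}, let $\kappa=1$ and $D:=R/2\ge200$. We use horospherical coordinates $(u,s)\in\R^{n-1}\times\R$, with metric $ds^2+e^{2s}\|du\|^2$ and $p_0=(0,0)$. In these coordinates,
\begin{equation}\label{eq:dist}
\cosh d\big((u,s),(u^0,s^0)\big)=\cosh(s-s^0)+\tfrac12e^{s+s^0}\|u-u^0\|^2 .
\end{equation}
Unit-speed geodesics satisfy $s''=e^{2s}\|u'\|^2=1-s'^2$ and $u''=-2s'u'$. Hence, for every fixed $\bar u\in\R^{n-1}$,
\begin{equation}\label{eq:ode}
(e^s)''=e^s,\qquad\big(e^s(u-\bar u)\big)''=e^s(u-\bar u).
\end{equation}

The construction has two parameters, a decay rate $0<\nu\le D/16$ and a threshold $T\ge0$. Set
\begin{equation}\label{eq:param}
N:=\Big\lfloor\frac D{16\nu}\Big\rfloor,\quad J:=2N,\quad b:=e^\nu-1,\quad\Gamma:=1+\frac{33}b,\quad\beta:=\frac1{100\,\Gamma D},
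\end{equation}
\[
\xi_j:=\sqrt b\,e^{-D/16-j\nu},\qquad\tau_j^2:=\sum_{k=j+1}^J\xi_k^2,\qquad\phi(s):=\tfrac12\big(De^{s/D-1}-s\big).
\]
The function $\phi$ is convex and nonnegative, and $\phi(D)=0$. We have $D/32\le N\nu\le D/16$ and $1/\Gamma\le b/(1+b)\le\nu\le b$. These facts and the geometric sums give
\begin{equation}\label{eq:sizes}
\beta\le b,\qquad J\beta\le1,\qquad\tau_0^2\le e^{-D/8},\qquad\tau_N^2=e^{-D/8-2N\nu}\,\frac{1-e^{-2N\nu}}{e^\nu+1}\ge\frac{e^{-5D/16}}4\ge e^{-D/2}.
\end{equation}

Let $\e_1,\dots,\e_J\in\R^{n-1}$ be orthonormal, and write $u_j:=\langle u,\e_j\rangle$ and $\xi^{(j)}:=\sum_{k\le j}\xi_k\e_k$. Define
\[
Y_j:=e^s\big(u-\xi^{(j)}\big),\qquad W_j:=\big(e^s|u_j-\xi_j|-T\big)_+^2,\qquad\sigma_j:=e^s\tau_j,
\]
and, for $1\le k\le j\le J$,
\begin{equation}\label{eq:hard}
\begin{gathered}
F_{jk}:=\phi(s)+\|Y_j\|^2+\Gamma(W_j+3W_k)-32\sigma_j^2+(J-j)\beta,\\
F_j:=\max_{k\le j}F_{jk},\qquad f:=\max_{j\le J}F_j .
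\end{gathered}
\end{equation}
To lower $\phi$, a method must increase $s$, and this magnifies its error in $u$. The function $F_j$ involves only $\e_1,\dots,\e_j$. The pieces $F_{jk}$ need not be globally convex, but they are convex wherever they attain the maximum.

\begin{lemma}\label{le:convex}
The function $f$ in \eqref{eq:hard} is convex.
\end{lemma}

\begin{proof}
We differentiate along a unit-speed geodesic, and put $\chi:=e^s\|u'\|$. Since $\phi'-\phi''\ge-1/2$,
\[
(\phi\circ s)''=\phi''(s)+\big(\phi'(s)-\phi''(s)\big)\chi^2\ge\phi''(s)-\chi^2/2 .
\]
From $Y_j'=s'Y_j+e^su'$ we get $\chi^2\le2\|Y_j'\|^2+2\|Y_j\|^2$. Hence, by \eqref{eq:ode},
\[
(\|Y_j\|^2)''=2\|Y_j'\|^2+2\|Y_j\|^2\ge\chi^2/2+\|Y_j\|^2 .
\]
Also by \eqref{eq:ode}, $(\sigma_j^2)''\le4\sigma_j^2$. The function $W_j$ has a locally Lipschitz derivative, and $W_j''\ge2W_j$ almost everywhere. Thus, almost everywhere,
\[
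F_{jk}''\ge G_{jk}:=\phi''(s)+\|Y_j\|^2+2\Gamma(W_j+3W_k)-128\sigma_j^2 .
\]
The function $G_{jk}$ is continuous. It therefore suffices to prove $G_{jk}>0$ at each point where $F_{jk}=f$, for then $f$ is, along every geodesic, locally a maximum of convex functions.

If $s\le0$, then $G_{jk}\ge e^{2s}\big(1/(2eD)-128e^{-D/8}\big)>0$. Let $s\ge0$ and $F_{jk}=f$. Then $W_k\ge W_j$. Put $j':=\min\{j+\lceil1/\nu\rceil,J\}$, so that $\sigma_{j'}^2\le\sigma_j^2/4$, $\|Y_j-Y_{j'}\|\le\sigma_j$ and $j'-j\le1+1/\nu\le2\Gamma$. We obtain
\[
0\le F_{jk}-F_{j'k}\le2\sigma_j\|Y_j\|+\Gamma W_j-24\sigma_j^2+2\Gamma\beta .
\]
Using this lower bound on $\Gamma W_j$, we conclude that
\begin{align*}
G_{jk}&\ge\phi''(s)+\|Y_j\|^2+8\Gamma W_j-128\sigma_j^2\\
&\ge\phi''(s)+\big(\|Y_j\|-8\sigma_j\big)^2-16\Gamma\beta\ge\frac1{2eD}-\frac4{25D}>0.\qedhere
\end{align*}
\end{proof}

Next we locate a minimizer and show that $f$ is large near all points that ignore the second half of the frame.

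\begin{lemma}\label{le:gap}
The point $p_*:=(\xi^{(J)},D)$ minimizes $f$, with $f^*=0$ and $d(p_0,p_*)\le R$. The value $f(p_0)$ does not depend on the frame and lies in $(0,D/5)$. If $t\le\nu$ and $y$ satisfies $u_k(y)=0$ for $N<k\le J$, then
\begin{equation}\label{eq:gap}
f(p)\ge\tfrac1{20}\max\{D,d(p,p_*)\},\qquad\forall p\in\B(y,t).
\end{equation}
\end{lemma}

\begin{proof}
For $p=(u,s)$, put $r:=\|Y_J\|$. Then
\[
f(p)\ge F_J(p)\ge\phi(s)+r^2\ge0,\qquad d(p,p_*)\le r+|s-D| .
\]
In particular, $d(p_0,p_*)\le1+D\le R$. At $p_*$ we have $\sigma_j^2\ge(J-j)e^{2D}\xi_J^2\ge(J-j)b$, so $F_j(p_*)=-31\sigma_j^2+(J-j)\beta\le0$. Thus $f(p_*)=0$. At $p_0$ no term in \eqref{eq:hard} depends on the frame, and
\[
0<\phi(0)\le f(p_0)\le\frac D{2e}+\tau_0^2+4\Gamma\xi_1^2+J\beta\le\frac D{2e}+133e^{-D/8}+1<\frac D5 .
\]

Let $p\in\B(y,t)$, and let $\Pi$ be the orthogonal projection onto the span of $\e_{N+1},\dots,\e_J$. Along the geodesic from $y$ to $p$, the function $Z:=e^s\Pi u$ satisfies $Z''=Z$, $Z(0)=0$ and $\|Z'(0)\|\le1$. Therefore $\|Z\|\le\sinh t$ at $p$, and \eqref{eq:sizes} gives
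\[
r\ge e^s\tau_N-\sinh t\ge e^{s-D/4}-e^{D/16}.
\]
If $s\ge D/2$, then $r\ge e^{s/2}-e^{s/8}\ge s\ge|s-D|$, and $f(p)\ge r^2\ge r$ proves \eqref{eq:gap}. If $s\le D/2$, convexity of $\phi$ gives $\phi(s)\ge(e^{-1/2}-1/2)(D-s)\ge(D-s)/10$. Then $f(p)\ge D/20$, and $r^2\ge r/20-1/1600$ yields $f(p)\ge(D-s+r)/20$.
\end{proof}

\subsection{Information revealed by one call}\label{sec:info}

We now choose $\nu$ and $T$ so that a call reveals at most one new vector of the frame. Write $\omega_j:=e^su_j$ and $\eta_j:=e^s\xi_j$, so that $\eta_{j-1}=(1+b)\eta_j$. Directly from \eqref{eq:hard}, for $2\le j\le J$,
\begin{equation}\label{eq:diff}
F_{j-1}-F_j\ge\beta+2\omega_j\eta_j-33\eta_j^2+\Gamma(W_{j-1}-W_j)-3\Gamma(W_j-W_{j-1})_+ .
\end{equation}
In the next two lemmas, $1\le i\le N$ and $y=(u^0,s^0)$ is a query with
\begin{equation}\label{eq:query}
\langle u^0,\e_k\rangle=0,\qquad i\le k\le J .
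\end{equation}

\begin{lemma}\label{le:chainloc}
Let $T=\sinh t$ and suppose that $b\ge8800\,\Gamma^2DT^2$. Then $f=\max_{j\le i}F_j$ on $\B(y,t)$.
\end{lemma}

\begin{proof}
As in the proof of Lemma~\ref{le:gap}, $|\omega_k|\le T$ on $\B(y,t)$ for $k\ge i$. Fix $j>i$ and write $\eta:=\eta_j$. On the ball,
\[
W_j\le\eta^2,\qquad W_{j-1}\ge\big((1+b)\eta-2T\big)_+^2 .
\]
If $b\eta\ge4T$, then $W_{j-1}-W_j\ge b\eta^2$. Since $\Gamma b=b+33$, inequality \eqref{eq:diff} gives
\[
F_{j-1}-F_j\ge\beta-b\eta^2/2-33\eta^2+(b+33)\eta^2>0 .
\]
If $b\eta<4T$, then $33\eta^2\le4\Gamma T\eta$ and $W_j-W_{j-1}\le\eta^2-(\eta-2T)_+^2\le4T\eta$. In this case \eqref{eq:diff} gives
\[
F_{j-1}-F_j\ge\beta-22\,\Gamma T\eta>\beta-88\,\Gamma T^2/b\ge0 .
\]
Thus $F_i>F_{i+1}>\dots>F_J$ on the ball.
\end{proof}

For the broximal oracle a slower decay can suffice, because the broximal point moves only a little in the hidden directions.

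\begin{lemma}\label{le:chainbrox}
Let $T=0$ and $\nu=400(t+\sqrt t)$. Then $\brox^t_f(y)$ consists of a single point $z=(u,s)$, and $u\in\operatorname{span}\{u^0,\e_1,\dots,\e_i\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap} the ball contains no minimizer. By Lemma~\ref{le:cut}, $z$ is unique and $d(y,z)=t$. Proposition~\ref{pr:known}(i) provides $g\in\partial f(z)$ with
\begin{equation}\label{eq:kkt}
g=-\|g\|\grad d(\cdot,y)(z).
\end{equation}
The subgradient inequality at $p_*$ and \eqref{eq:gap} give $\|g\|\ge1/20$.

Since $T=0$, the pieces $F_{jk}$ are smooth, so $g$ is a convex combination of the gradients of those that attain the maximum at $z$. The same combination of their partial derivatives with respect to $u$ equals $2e^{2s}V$, where
\[
V=u-\sum_{l=1}^J\alpha_l\xi_l\e_l+\sum_{l=1}^J\gamma_l(u_l-\xi_l)\e_l,\qquad0\le\alpha_l\le1,\quad0\le\gamma_l\le4\Gamma .
\]
Moreover, $\alpha_l=\gamma_l=0$ if $l$ exceeds every $j$ with $F_j(z)=f(z)$. By \eqref{eq:dist}, the partial derivative of $d(\cdot,y)$ with respect to $u$ is $e^{s+s^0}(u-u^0)/\sinh t$. Since $s-s^0\le t$, equation \eqref{eq:kkt} yields
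\begin{equation}\label{eq:implicit}
u=u^0-\lambda V,\qquad0<\lambda=\frac{2e^{s-s^0}\sinh t}{\|g\|}\le20(e^{2t}-1).
\end{equation}
For $l\ge i$, this and \eqref{eq:query} give $(1+\lambda+\lambda\gamma_l)u_l=\lambda(\alpha_l+\gamma_l)\xi_l$. Hence
\[
0\le u_l\le\xi_l,\qquad\xi_l-u_l\ge\frac{\xi_l}{1+5\lambda\Gamma}.
\]
Because $b\ge\nu$, we have $\Gamma\le1+1/\sqrt t$. Bernoulli's inequality then gives
\[
1+5\lambda\Gamma\le1+100\Gamma(e^{2t}-1)\le e^{200\Gamma t}\le e^{\nu/2}=\sqrt{1+b}.
\]
For $j>i$ it follows that, at $z$, we have $\omega_j\ge0$, $W_j\le\eta_j^2$ and $W_{j-1}\ge\eta_{j-1}^2/(1+b)=(1+b)\eta_j^2$. By \eqref{eq:diff},
\[
F_{j-1}(z)-F_j(z)\ge\beta+(\Gamma b-33)\eta_j^2>0 .
\]
Thus $\alpha_l=\gamma_l=0$ for $l>i$, and \eqref{eq:implicit} shows that $(1+\lambda)u-u^0\in\operatorname{span}\{\e_1,\dots,\e_i\}$.
\end{proof}

A resisting oracle converts these two lemmas into lower bounds.

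\begin{proposition}\label{pr:curved}
If $\kappa=1$ and $R\ge400$, then $\Nl\ge cR/\lo$ and $\Nb\ge cR/(t+\sqrt t)$.
\end{proposition}

\begin{proof}
For the broximal oracle take $T$ and $\nu$ as in Lemma~\ref{le:chainbrox}. For the local oracle take $T:=\sinh t$ and $\nu:=3A\lo$, where $A:=8800\cdot34^2$. We verify the hypothesis of Lemma~\ref{le:chainloc}. The number $\zeta:=(DT^2)^{1/3}$ is at most $e^t(Rt^2)^{1/3}$, so $\log(1+\zeta)\le\lo$. Hence $b\ge(1+\zeta)^{3A}-1\ge A\max\{\zeta,\zeta^3\}$. Since $\Gamma\le34\max\{1,1/b\}$,
\[
b/\Gamma^2\ge\min\{b,b^3\}/34^2\ge8800\,\zeta^3,
\]
as required. In both cases $t\le\nu$, and we claim that the complexity is at least $D/(16\nu)$. By \eqref{eq:trivial} we may assume $\nu\le D/16$. It then suffices to show that every method with $N$ calls fails.

First, the answer at a query $y$ is the same for all frames that share $\e_1,\dots,\e_i$ and satisfy \eqref{eq:query}. For the local oracle this is Lemma~\ref{le:chainloc}. For the broximal oracle, two such frames are related by an orthogonal map $O$ that fixes $u^0,\e_1,\dots,\e_i$. The isometry $(u,s)\mapsto(Ou,s)$ carries one function to the other and fixes $y$. By Lemma~\ref{le:chainbrox} it also fixes the broximal point, so this point and its value are the same for both functions.

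Now run the method. After its $i$-th query, choose a unit vector $\e_i$ orthogonal to $\e_1,\dots,\e_{i-1}$ and to the $u$-components of the first $i$ queries, and return the answer just described. At the end, complete the frame by vectors $\e_{N+1},\dots,\e_J$ orthogonal to the $u$-components of all queries and of the output. This is possible because $3N+2\le5R/t\le n$. Every query then satisfies \eqref{eq:query} with its own index $i$, so all answers agree with the final function $f$. By Lemma~\ref{le:gap}, the output $p$ satisfies $f(p)\ge D/20>f(p_0)/4$. Multiplying $f$ throughout by the frame-independent factor $\Delta/f(p_0)$ gives a member of $\mathcal F$ on which the method fails.
\end{proof}

\subsection{Optimal complexity}\label{sec:optimal}

We can now combine the upper and lower bounds.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following properties. Let $\kappa\ge0$, $0<t\le R$ and $0<\varepsilon\le1/4$, and let $\lb$ and $\lo$ be given by \eqref{eq:lengths}.
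\begin{enumerate}
\item On every Hadamard manifold with sectional curvature in $[-\kappa^2,0]$,
\[
\Nb(\varepsilon)\le C\frac R{\lb}\log\frac1\varepsilon,\qquad\Nl(\varepsilon)\le C\frac R{\lo}\log\frac1\varepsilon .
\]
\item On the Hadamard manifold of constant curvature $-\kappa^2$ and dimension $n\ge5R/t$,
\[
\Nb(\varepsilon)\ge c\frac R{\lb},\qquad\Nl(\varepsilon)\ge c\frac R{\lo}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) consists of Theorems~\ref{th:upperbrox} and~\ref{th:upperloc}. For (ii), rescale so that $\kappa\in\{0,1\}$, and put $a:=(Rt^2)^{1/3}$. If $\kappa R\le400$, then both lengths are at least $ca$. This is clear for $\kappa=0$, and for $\kappa=1$ it follows from $a\le400$ and $a\le\sqrt{Rt}\le20\sqrt t$. Since $R/a=(R/t)^{2/3}$, Proposition~\ref{pr:flat} and \eqref{eq:trivial} give both bounds.

If $\kappa=1$ and $R\ge400$, Proposition~\ref{pr:curved} gives the bound on $\Nl$. As $\lo\le t+a$, it also gives
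\[
\Nb\ge\max\Big\{\Nl,\frac{cR}{t+\sqrt t}\Big\}\ge\frac{cR}{t+\min\{a,\sqrt t\}}=\frac{cR}{\lb}.\qedhere
\]
\end{proof}

\begin{remark}
Fix $\varepsilon\le1/4$, let $\kappa R\ge1$, and let $\M$ be as in item (ii). The broximal complexity has three regimes:
\[
\Nb(\varepsilon)\asymp
\begin{cases}
(R/t)^{2/3},&\kappa t\le(\kappa R)^{-2},\\[0.5ex]
R\sqrt{\kappa/t},&(\kappa R)^{-2}\le\kappa t\le1,\\[0.5ex]
R/t,&\kappa t\ge1 .
\end{cases}
\]
In the first, Euclidean acceleration survives in full. In the last, RB--PPM is already optimal. For $\kappa=1$ and $t=R^{-1/2}$, we have $\lb\asymp R^{-1/4}$ and $\lo\asymp1$. Therefore $\Nb(\varepsilon)\asymp R^{5/4}$, whereas $\Nl(\varepsilon)\asymp R$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final remarks}\label{sec:final}

Theorem~\ref{th:main} gives the benchmark for methods built on ball subproblems under a lower curvature bound. Acceleration raises the progress per call from $t$ to at most the order of $(Rt^2)^{1/3}$. Curvature does not reduce this gain by a factor; it places a ceiling on it. When $\kappa t\le1$, the ceiling is of order $\sqrt{t/\kappa}$ if only the minimizer on the ball is returned, and of order $1/\kappa$, up to a logarithm, if the whole ball can be inspected. In negative curvature it therefore matters which local subproblem an implementation solves.

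Several questions remain open. Our bounds differ by a factor $\log(1/\varepsilon)$, and we have not determined the sharp dependence on $\varepsilon$. That factor cannot be necessary for all $\varepsilon$, since RB--PPM terminates after $\lceil R^2/t^2\rceil$ steps. The lower bounds are proved for deterministic methods in high dimension, and the hard functions are not globally Lipschitz; randomized methods and fixed dimension are not covered. Finally, both oracles are exact. ARB--PPM uses its oracle only through the conclusions of Lemma~\ref{le:sep}, so these provide a natural accuracy criterion for an inexact inner solver.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

\bibitem{Babu2026} F.~Babu, O.~P. Ferreira, L.~F. Prudente, J.-C. Yao, and X.~Zhao. Ball-proximal point method on a Hadamard manifolds. arXiv:2605.03815, 2026.

\bibitem{Carmon2022} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. In \emph{Advances in Neural Information Processing Systems}, 2022.

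\bibitem{Carmon2020} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2003.08078.

\bibitem{Carmon2021} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{Conference on Learning Theory}, 2021. arXiv:2105.01778.

\bibitem{Criscitiello2026} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

\bibitem{CB2022} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.

\bibitem{CB2023} C.~Criscitiello and N.~Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2023. arXiv:2306.02959.

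\bibitem{FerreiraOliveira2002} O.~P. Ferreira and P.~R. Oliveira. Proximal point algorithm on Riemannian manifolds. \emph{Optimization}, 51(2):257--270, 2002.

\bibitem{Gruntkowska2025} K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik. The ball-proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.

\bibitem{HamiltonMoitra2021} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Han2026} A.~Han. The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719, 2026.

\bibitem{KimYang2022} J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. In \emph{International Conference on Machine Learning}, 2022. arXiv:2202.02036.

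\bibitem{LNN1995} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69:111--147, 1995.

\bibitem{MRP2023} D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. In \emph{Conference on Learning Theory}, 2023. arXiv:2211.14645.

\bibitem{MonteiroSvaiter2013} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23(2):1092--1125, 2013.

\bibitem{NY1983} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Novikoff1962} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

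\bibitem{RichtarikLi2026} P.~Richt\'arik and H.~Li. A sharper theory of ball-proximal optimization: Convergence and radius selection. arXiv:2609.35147, 2026.

\bibitem{Sakai1996} T.~Sakai. \emph{Riemannian Geometry}. American Mathematical Society, 1996.

\bibitem{Wu2026} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

\bibitem{ZhangSra2016} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2016.

\end{thebibliography}

\end{document}
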